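\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{ques}{Question}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rank Thresholds for Image Closedness\\ of Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Project the positive semidefinite matrices of rank at most $r$ onto the entries
indexed by a connected loopless graph. Davidson and Wolkowicz proved that the
image is closed for complete bipartite graphs, and that for $r=1$ no other graph
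has this property. We prove a converse for every rank: for any other graph,
closedness forces the image to have interior and forces \emph{every} partial
matrix to have a semidefinite completion of rank at most $r+1$. Hence the image
is closed exactly from a threshold rank onwards. The threshold is within one of
the maximum completion rank, and has the order of the degeneracy of the graph.
For $r=2$ we characterize closedness by a condition on cycles, which disproves
the tripartite conjecture of Davidson and Wolkowicz. For each fixed $r\ge3$,
deciding closedness is NP-hard.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,n\}$, possibly with loops.
A vector $a\in\R^E$ is a \emph{partial symmetric matrix}, with known entries in
the positions $E$. Write $\mathcal S^n_{r+}$ for the positive semidefinite (PSD)
matrices of order $n$ and rank at most $r$, and $\PP$ for the projection onto the
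known positions. The partial matrices that have a PSD completion of rank at most
$r$ form the \emph{coordinate shadow}
\[
\CC_r=\CC_r(G):=\PP(\mathcal S^n_{r+})\subseteq\R^E .
\]
This set is closed precisely when every partial matrix has a best least squares
fit from $\mathcal S^n_{r+}$. Closedness without a rank restriction was settled
in \cite{DPW}. The rank restricted problem was raised in \cite{DW} and solved
there for $r=1$.

\begin{ques}
Given $G$, what is the set of ranks $r\geq 1$ for which $\CC_r$ is closed?
\end{ques}

The question reduces to connected loopless graphs. For these there are two
evident reasons for closedness: $G$ is complete bipartite, or $\CC_r=\R^E$. Our
main result, Theorem~\ref{thm:main}, shows that they account for all closed
shadows of $G$, with the possible exception of the single rank just below the
first $r$ with $\CC_r=\R^E$. In particular, closedness is monotone in $r$. We
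rule out the exception for $r\le2$ and for several classes of graphs at all
ranks. We do not know whether it ever occurs.

The rest of this section recalls earlier work and fixes notation.
Section~\ref{sect:main} proves the main theorem. Section~\ref{sect:cases} applies
it to rank two, to sparse and chordal graphs, and to computational complexity.
Section~\ref{sect:concl} lists the resulting conditions and what remains open.

\subsection{Background}

Throughout, $r\ge1$, and a single loopless vertex counts as a complete bipartite
graph. Our starting point is the following.

\begin{theorem}[\cite{DW}]\label{thm:DW}
The shadow $\CC_r(G)$ is closed if, and only if, the shadow of each connected
component is closed. Let $G$ be connected.
\begin{enumerate}
\item If all vertices have loops, then $\CC_r$ is closed. If some but not all
have loops, then it is not.
\item If $G$ is loopless and complete bipartite, then $\CC_r$ is closed for all $r$.
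\item If $G$ is loopless and $\CC_1$ is closed, then $G$ is complete bipartite.\qed
\end{enumerate}
\end{theorem}

For higher ranks and loopless graphs, \cite{DW} gives separate sufficient and
necessary conditions. The shadow is closed if
$r\ge\lceil(\sqrt{9+8|E|}-3)/2\rceil$ or if there is an independent set of size
$n-r$. It is not closed if there is a clique of size $r+2$. It is conjectured
there that, for non-bipartite graphs, being tripartite characterizes closedness
at rank two and suffices at higher ranks.

For bipartite $G$, the set $\CC_r$ consists of the partial rectangular matrices
with a completion of rank at most $r$. Examples of non-closedness in that setting
appear in \cite{GG,TTV} and \cite[Examples 2.10, 3.1]{BBS}. The paper \cite{BBS}
also bounds the generic, typical and maximum completion ranks, and \cite{KM}
characterizes completability when one entry is missing. Hardness of completing a
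\emph{given} partial matrix with restricted rank is proved in \cite{Pe,ELV}. We
are not aware of an earlier characterization of the graphs with closed shadow
for any fixed $r\ge2$.

\subsection{Preliminary Results}

For $p=(p_v)_{v\in V}$ with $p_v\in\R^r$, define $\phi(p)\in\R^E$ by
$\phi(p)_{uv}=\ip{p_u}{p_v}$. If $\phi(p)=a$, we say that $p$ \emph{realizes}
$a$. Then $\CC_r$ is the image of $\phi$, and $\CC_r+\CC_1=\CC_{r+1}$.

\begin{remark}
The reductions in Theorem~\ref{thm:DW} are quickly checked in this language. The
shadow is the product of the shadows of the components. If all vertices have
loops, then $\phi$ is proper. If $u$ has a loop and its neighbour $v$ does not,
take $p_u=z/t$, $p_v=tz$ with $z\ne0$, and all other vectors zero; the limit of
$\phi(p)$ as $t\to\infty$ has no realization. If $G$ is complete bipartite, then
$\CC_r$ is the set of rectangular matrices of rank at most $r$.
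\end{remark}

From now on graphs are loopless unless stated otherwise. The \emph{maximum
completion rank} is
\[
\sigma(G):=\min\{r:\CC_r(G)=\R^E\}.
\]
Choosing a large diagonal shows that $\sigma(G)\le n$. We write $N(v)$ for the
set of neighbours of $v$, $E_U$ for the set of edges with at least one end in
$U\subseteq V$, and $E_v=E_{\{v\}}$. The unit vectors of $\R^E$ are $e_{uv}$. To
\emph{erase} $v$ in a realization is to replace $p_v$ by $0$. This sets the
entries in $E_v$ to zero and changes no others.

Upper bounds on $\sigma$ come from a standard transversality argument, closely
related to the Strong Arnold Property; see, e.g., \cite{LV}. A \emph{stress} of
$p$ is a vector $\lambda\in\R^E$ with
\begin{equation}\label{eq:stress}
\sum_{u\in N(v)}\lambda_{uv}p_u=0\qquad\text{for all }v\in V.
\end{equation}

\begin{lemma}\label{lem:stress}
If $0$ has a realization in $\R^r$ with no nonzero stress, then $\CC_r=\R^E$.
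\end{lemma}
\begin{proof}
The stresses of $p$ form the orthogonal complement of the range of the derivative
of $\phi$ at $p$. So this derivative is onto, and the cone $\CC_r$ contains a
neighbourhood of $0$.
\end{proof}

In view of Theorem~\ref{thm:DW}, the case that remains is the following.

\begin{assump}\label{as:G}
The graph $G$ is connected, loopless, and not complete bipartite.
\end{assump}

\section{Connected Loopless Graphs}\label{sect:main}

Instead of searching for a limit point without a completion, we suppose that the
shadow is closed and use this to construct completions, one vertex at a time.

\begin{assump}\label{as:closed}
In Sections~\ref{sect:limits} and~\ref{sect:paths}, Assumption~\ref{as:G} holds,
$\CC_r$ is closed, and all realizations are in $\R^r$.
\end{assump}

\subsection{Limits of Realizations}\label{sect:limits}

\begin{lemma}\label{lem:limit}
Let $U\subseteq V$, let $a$ vanish on $E_U$, and let $p$ realize $a$. Let $b$ be
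supported on $E_U$. Suppose that for each $v\in V$ there is $q_v\in\R^r$ with
\[
\ip{q_v}{p_u}=b_{uv}\qquad\text{for all }u\in N(v)\cap U.
\]
Then $a+b\in\CC_r$. Such $q_v$ exist for every $b$ if the vectors $p_u$,
$u\in U$, are linearly independent.
\end{lemma}
\begin{proof}
Put $p^t_u=tp_u+q_u/(2t)$ for $u\in U$, and $p^t_v=p_v+q_v/t$ for $v\notin U$.
On an edge $uv\in E_U$ we have $\ip{p_u}{p_v}=0$, and so
$\ip{p^t_u}{p^t_v}=b_{uv}+O(1/t)$, whether one or both ends lie in $U$. On any
other edge the inner product is $a_{uv}+O(1/t)$. Thus $\phi(p^t)\to a+b$ as
$t\to\infty$.
\end{proof}

The lemma says nothing about the new realization. To apply it repeatedly, we
keep some vertices in reserve and use the entries between them to force vectors
to be nonzero. Call a nonempty set $R\subseteq V$ \emph{free} if the induced
subgraph $G[R]$ is connected and every $a$ that vanishes on $E_R$ has a
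realization with $p_v\neq0$ for at least one $v\in R$.

\begin{lemma}\label{lem:free}
Let $R$ be free, let $a$ vanish on $E_R$, and let $w\in R$. Then:
\begin{enumerate}
\item $a+b\in\CC_r$ for every $b$ supported on $E_w$;
\item $a$ has a realization with $p_x\ne0$ for all $x\in N(w)\cap R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A\ne\emptyset$ be the set of vertices of $R$ whose vector is nonzero in some
realization of $a$. Let $w\in A$. Lemma~\ref{lem:limit} with $U=\{w\}$ gives
item~1 for $w$. Realize $a+\sum_{x\in N(w)\cap R}e_{wx}$ and erase $w$. This gives
item~2 for $w$, and shows that $N(w)\cap R\subseteq A$. Since $G[R]$ is
connected, $A=R$.
\end{proof}

\subsection{Triangles and Open Paths}\label{sect:paths}

An \emph{open path} is a path $x_1x_2x_3x_4$ on four distinct vertices with
$x_1x_4\notin E$. Triangles and open paths are the two obstructions to closedness
at rank one found in \cite{DW}. At higher ranks they supply pairs of linearly
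independent vectors. We first sharpen the graph lemma used in \cite{DW}.

\begin{lemma}\label{lem:graph}
In a connected graph that is not complete bipartite, every edge lies on a
triangle or on an open path.
\end{lemma}
\begin{proof}
A walk of length three whose ends are not joined by an edge is a triangle or an
open path. Suppose that the edge $uw$ is on no such walk, and put $A=N(w)$,
$B=N(u)$. The walks $x,w,u,y$ show that every $x\in A$ is adjacent to every
$y\in B$. In particular $A\cap B=\emptyset$. The walks $u,w,x,z$ show that
$N(x)\subseteq B$ for $x\in A$. Symmetrically, $N(y)\subseteq A$ for $y\in B$. By
connectedness, the graph is complete bipartite with parts $A$ and $B$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $R$ be free, let $a$ vanish on $E_R$, and let $x_1x_2x_3x_4$ be an open path
in $G[R]$. Then $a$ has a realization in which the vectors at $x_1$ and $x_3$ are
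linearly independent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:free} with $w=x_2$, some realization $p$ of $a$ has
$p_{x_1},p_{x_3}\neq0$. Choose $z_2,z_4$ with
$\ip{z_2}{p_{x_1}}=\ip{z_4}{p_{x_3}}=1$, and replace the vectors at
$x_1,x_2,x_3,x_4$ by
\[
t^2p_{x_1},\qquad t^{-2}z_2,\qquad tp_{x_3},\qquad t^{-1}z_4 .
\]
The entries $x_1x_2$ and $x_3x_4$ now equal $1$, and the entry $x_2x_3$ is
$O(1/t)$. Since $x_1x_4\notin E$, all other entries in $E_{\{x_1,x_3\}}$ are still
$0$, and all other entries in $E_{\{x_2,x_4\}}$ are $O(1/t)$. Letting
$t\to\infty$, we see that $a+e_{x_1x_2}+e_{x_3x_4}$ has a realization $p'$. It
satisfies
\[
p'_{x_3}\ne0,\qquad \ip{p'_{x_2}}{p'_{x_3}}=0,\qquad \ip{p'_{x_2}}{p'_{x_1}}=1 .
\]
So $p'_{x_1},p'_{x_3}$ are independent. Now erase $x_2$ and $x_4$.
\end{proof}

With two independent vectors we can spend one on a new row of data and keep the
other in reserve. This is the main step.

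\begin{prop}\label{prop:shrink}
\leavevmode
\begin{enumerate}
\item Let $R$ be free, with $G[R]$ not complete bipartite. If $x\in R$ and
$G[R\setminus\{x\}]$ is connected, then $R\setminus\{x\}$ is free.
\item If $G[R]$ is connected and contains a triangle or an open path, then $R$ is
free.
\end{enumerate}
\end{prop}
\begin{proof}
1. Let $c$ vanish on $E_{R\setminus\{x\}}$. Write $c=a+b$, where $a$ vanishes on
$E_R$ and $b$ is supported on $E_x$. We claim that there are
$y\in R\setminus\{x\}$ and a realization of $a$ with $p_x,p_y$ independent. If
$x$ is on a triangle $xyw$ of $G[R]$, then Lemma~\ref{lem:free} makes $p_x,p_y$
nonzero, and they are orthogonal because $a_{xy}=0$. Otherwise
Lemma~\ref{lem:graph} puts $x$ on an open path of $G[R]$. After reversing the
path if necessary, $x\in\{x_1,x_3\}$, and Lemma~\ref{lem:path} proves the claim.

Since $|R|\ge3$, the vertex $y$ has a neighbour $y'\in R\setminus\{x\}$.
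Lemma~\ref{lem:limit} with $U=\{x,y\}$ gives $c+e_{yy'}\in\CC_r$. Take a
realization and erase $y'$. The result realizes $c$ and is nonzero at $y$.

2. The set $V$ is free, as one nonzero vector together with zero vectors realizes
$0$. We can grow $R$ to $V$ by adding one vertex at a time, keeping the induced
subgraph connected. None of these subgraphs is complete bipartite. Apply item~1
along this chain in reverse.
\end{proof}

The proof produces two independent vectors in $\R^r$. So
Assumption~\ref{as:closed} forces $r\ge2$, which is item~3 of
Theorem~\ref{thm:DW}. For general $r$ we find large coordinate subspaces in the
shadow.

\begin{cor}\label{cor:spaces}
The shadow $\CC_r$ contains every $c\in\R^E$ that vanishes on one of the
following sets:
\begin{enumerate}
\item $E_u\setminus\{uw\}$, where the edge $uw$ lies on a triangle;
\item $E_{\{x_2,x_4\}}\setminus E_{\{x_1,x_3\}}$, where $x_1x_2x_3x_4$ is an open
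path;
\item $E_{\{u,w\}}$, where $uw$ is any edge.
\end{enumerate}
\end{cor}
\begin{proof}
1. By Proposition~\ref{prop:shrink} the triangle is free, and then so is
$\{u,w\}$. Apply Lemma~\ref{lem:free} at $w$.

2. The vertex set $R$ of the path is free. Write $c=a+b$, with $a$ vanishing on
$E_R$ and $b$ supported on $E_{\{x_1,x_3\}}$. Apply Lemmas~\ref{lem:path}
and~\ref{lem:limit}.

3. By item~1 and Lemma~\ref{lem:graph}, we may assume that $uw$ lies on an open
path, with $u,w\in\{x_2,x_3,x_4\}$. This triple is free by
Proposition~\ref{prop:shrink}. Apply Lemma~\ref{lem:free} at its vertex other
than $u$ and $w$.
\end{proof}

\subsection{The Closure Threshold}

\begin{theorem}\label{thm:main}
Let $G$ be connected, loopless, and not complete bipartite. Let $r\ge1$, and
suppose that $\CC_r=\PP(\mathcal S^n_{r+})$ is closed. Then:
\begin{enumerate}
\item $\CC_{r+1}=\R^E$;
\item $\CC_r$ has nonempty interior in $\R^E$;
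\item $\CC_r=\R^E$, provided that one of the following holds:
\begin{enumerate}
\item some vertex has degree at most $r$;
\item some edge $uw$ satisfies $N(w)\subseteq N(u)\cup\{u\}$;
\item some vertex lies on no cycle of length four.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $0\ne a\in\R^E$. It suffices to find scalars $\xi=(\xi_v)_{v\in V}$ with
$a-\phi(\xi)\in\CC_r$. Scalars that we do not specify are zero. If some vertex
$u$ is on a triangle, put
\begin{equation}\label{eq:pivot}
\xi_u=1,\qquad \xi_v=a_{uv}\quad(v\in N(u)).
\end{equation}
Then $a-\phi(\xi)$ vanishes on $E_u$, and Corollary~\ref{cor:spaces}(1) applies.
If there is no triangle, choose an edge with $a_{uw}\neq0$. The sets $N(u)$ and
$N(w)$ are disjoint, so we may put
\[
\xi_v=a_{uv}\quad(v\in N(u)),\qquad \xi_v=a_{wv}/a_{uw}\quad(v\in N(w)).
\]
Then $\xi_u=1$ and $\xi_w=a_{uw}$. Thus $a-\phi(\xi)$ vanishes on $E_{\{u,w\}}$,
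and Corollary~\ref{cor:spaces}(3) applies.

\medskip
2. If some edge $uw$ is on a triangle, put $U=\{u\}$ and $b=e_{uw}$. Otherwise
take an open path, and put $U=\{x_2,x_4\}$ and $b=e_{x_1x_2}+e_{x_3x_4}$. In both
cases no edge has both ends in $U$. Split $\phi=(\phi_1,\phi_2)$ into the
coordinates in $E_U$ and the rest, and let $M=\{p:\phi_1(p)=b|_{E_U}\}$.

For $p\in M$, the vectors at the vertices of $U$ are linearly independent. In the
first case this says $p_u\ne0$. In the second it follows from $p_{x_2}\ne0$,
$\ip{p_{x_3}}{p_{x_2}}=0$ and $\ip{p_{x_3}}{p_{x_4}}=1$. By varying only the
vectors outside $U$, we see that the derivative $D\phi_1(p)$ is onto. Hence $M$ is
a smooth manifold with tangent spaces $\ker D\phi_1(p)$.

By Corollary~\ref{cor:spaces}, $\phi_2$ maps $M$ onto $\R^{E\setminus E_U}$.
Sard's theorem gives a point $p\in M$ at which $D\phi_2(p)$ maps
$\ker D\phi_1(p)$ onto $\R^{E\setminus E_U}$. Then $D\phi(p)$ is onto, and
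$\phi(p)$ is an interior point of $\CC_r$.

\medskip
3(a). Let $w$ have degree at most $r$. Choose sets
$\{w\}=R_1\subset\cdots\subset R_n=V$ with $|R_j|=j$ and $G[R_j]$ connected. We
show by downward induction that $\CC_r$ contains every $a$ that vanishes on
$E_{R_j}$. This is clear for $j=n$. Suppose that it holds for some $j\ge2$.
Realize such an $a$ with zero vectors on $R_j$. At most $r-1$ neighbours of $w$
lie outside $R_j$, so we may replace $p_w$ by a nonzero vector orthogonal to
theirs. Hence $R_j$ is free. Lemma~\ref{lem:free}, at the vertex of
$R_j\setminus R_{j-1}$, gives the statement for $j-1$.

Now let $c\in\R^E$. By the case $j=1$, we can realize its entries outside $E_w$.
An arbitrarily small perturbation makes the vectors on $N(w)$ independent, and
then $p_w$ can be chosen to match $c$ on $E_w$. So the closed set $\CC_r$ is
dense.

\medskip
3(b). By (a) we may assume that $w$ has degree at least two, so that $uw$ is on a
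triangle. Let $a$ vanish on $E_u$. By Corollary~\ref{cor:spaces}(1), some $p$
realizes $a+e_{uw}$. The vector $p_u$ is nonzero and is orthogonal to the vectors
on $N(w)\setminus\{u\}$. Replacing $p_w$ by $p_w-p_u/\|p_u\|^2$ therefore gives a
realization of $a$ with $p_u\ne0$. Lemma~\ref{lem:limit} now allows arbitrary
entries on $E_u$.

\medskip
3(c). Let $w$ be on no cycle of length four, and put $U=N(w)$ and $R=U\cup\{w\}$.
Every vertex other than $w$ has at most one neighbour in $U$. By (a) we may assume
that $|U|\ge2$.

We claim that $R$ is free. If $U$ contains an edge, this is
Proposition~\ref{prop:shrink}(2). Otherwise $G[R]$ is a star, so $R\neq V$, and
some $y\notin R$ is adjacent to some $x\in U$. For $x'\in U\setminus\{x\}$ the
path $yxwx'$ is open. By Proposition~\ref{prop:shrink}, $R\cup\{y\}$ is free, and
then so is $R$.

Let $c\in\R^E$ have no zero entry. Write $c=a+b$, with $a$ vanishing on
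$E_R=E_U$ and $b$ supported there. By Lemma~\ref{lem:free}, some $p$ realizes
$a+\sum_{u\in U}c_{uw}e_{uw}$. Then $p_u\neq0$ for all $u\in U$. Put $q_w=p_w$ and
erase $w$. The other vectors $q_v$ required in Lemma~\ref{lem:limit} exist,
since each is subject to at most one equation. Hence $c\in\CC_r$, and again
$\CC_r$ is dense.
\end{proof}

\begin{cor}\label{cor:threshold}
For every graph, with or without loops, and every $r\ge1$, closedness of $\CC_r$
implies closedness of $\CC_{r+1}$. Under Assumption~\ref{as:G} there is an integer
$\rho(G)\ge2$, the \emph{closure threshold}, such that
\[
\CC_r\text{ is closed}\iff r\ge\rho(G),
\qquad\text{and}\qquad
\sigma(G)-1\le\rho(G)\le\sigma(G).
\]
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:DW} with Theorem~\ref{thm:main}(1).
\end{proof}

For complex rectangular matrices the same proof leaves no exceptional rank.

\begin{cor}\label{cor:complex}
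Let $G$ be connected and bipartite. The set of complex partial rectangular
matrices with pattern $G$ that have a completion of rank at most $r$ is closed
if, and only if, $G$ is complete bipartite or the set is all of $\mathbb C^E$.
\end{cor}
\begin{proof}
Sufficiency is clear. The set is the image of $\phi$ on $(\mathbb C^r)^V$, taken
with the bilinear form $x^Ty$. The proof of Theorem~\ref{thm:main}(2) uses
positivity of the form only in the triangle case of
Proposition~\ref{prop:shrink}, which does not arise here. So if the image is
closed and $G$ is not complete bipartite, then the image has interior. By
Chevalley's theorem it is constructible. It therefore contains a nonempty Zariski
open set, and is dense.
\end{proof}

\section{Cycles, Sparse Graphs, Colourings}\label{sect:cases}

\subsection{Rank Two Case, $r=2$}

We begin with an obstruction to realizations in the plane.

\begin{lemma}\label{lem:cycle}
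Let $C$ be a cycle, each vertex of which meets an edge of $G$ on which $a\neq0$.
Suppose that $C$ is odd and $a$ vanishes on all its edges, or that $C$ is even and
$a$ vanishes on all its edges except exactly one. Then $a\notin\CC_2$.
\end{lemma}
\begin{proof}
The vectors on $C$ would be nonzero. Along a walk of zero entries in $C$ they
alternate between two perpendicular lines, so the ends of such a walk of odd
length have orthogonal vectors. This is a contradiction in both cases.
\end{proof}

\begin{lemma}\label{lem:onto2}
We have $\CC_2=\R^E$ if, and only if,
\begin{equation}\label{eq:cycles}
\begin{array}{l}
\text{every odd cycle contains a vertex of degree two in $G$, and}\\
\text{every even cycle contains two nonadjacent vertices of degree two in $G$.}
\end{array}
\end{equation}
\end{lemma}
\begin{proof}
Suppose that a cycle $C$ violates \eqref{eq:cycles}. If $C$ is odd, put $a=0$ on
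$C$. If $C$ is even, then one edge $f$ of $C$ covers all its vertices of degree
two; put $a=0$ on $C-f$. Put $a=1$ on all other edges. Then $a\notin\CC_2$ by
Lemma~\ref{lem:cycle}.

Conversely, assume \eqref{eq:cycles}. Let $D$ be the set of vertices of degree
two, and let $Z$ be a maximum independent set of $G[D]$. A cycle meets $D$ in a
union of components of $G[D]$, and $Z$ restricts to a maximum independent set of
that union. So every cycle meets $Z$, and every even cycle meets it at least
twice. Consequently,
\begin{equation}\label{eq:test}
\begin{array}{l}
G-Z\text{ is a forest, and no $z\in Z$ has its two neighbours}\\
\text{joined by a path of even length in }G-Z.
\end{array}
\end{equation}
For each tree of $G-Z$ choose an orthonormal basis of $\R^2$, and assign its two
vectors to the two colour classes of the tree. Choose the bases so that vectors
from different trees are never parallel. Put $p_z=0$ for $z\in Z$. This realizes
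$0$.

By \eqref{eq:test}, the two neighbours of each $z\in Z$ have independent vectors.
So every stress vanishes on $E_Z$. The support of a nonzero stress would then be a
forest in $G-Z$, and \eqref{eq:stress} would fail at a leaf. Apply
Lemma~\ref{lem:stress}.
\end{proof}

\begin{theorem}\label{thm:two}
Let $G$ be connected and loopless. Then $\CC_2$ is closed if, and only if, $G$ is
complete bipartite or satisfies \eqref{eq:cycles}.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:DW} and Lemma~\ref{lem:onto2}. Suppose
that $G$ is not complete bipartite, and that $\CC_2$ is closed but is not $\R^E$.
By Theorem~\ref{thm:main}(3), all degrees are at least three and $G$ has a cycle
of length four. We derive a contradiction.

First let some edge $uw$ lie on a triangle. Put $T=N(u)\setminus\{w\}$ and
$H=G-(T\cup\{u\})$. By Corollary~\ref{cor:spaces}(1), $\CC_2$ contains every
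partial matrix that vanishes on $F=\{ut:t\in T\}$. Suppose that $H$ has a cycle
$C$. Put $0$ on $F$ and on $C$, excepting one edge of $C$ if $C$ is even, and put
$1$ elsewhere. This contradicts Lemma~\ref{lem:cycle}. So $H$ is a forest. Let
$v=w$ if $w$ is isolated in $H$, and otherwise let $v\ne w$ be a leaf of $H$. In
either case $v$ has two neighbours $x,y\in T$. Put $0$ on $F\cup\{xv\}$ and $1$
elsewhere. The cycle $uxvy$ contradicts Lemma~\ref{lem:cycle}, since the entry is
$1$ on $uw$, on $vy$, and on a third edge at $x$.

Now let $G$ have no triangle, and take a cycle $v_1v_2v_3v_4$. The vertices $v_3$
and $v_4$ have neighbours $v_5$ and $v_6$, respectively, outside the cycle, and
$v_5\ne v_6$. By Lemma~\ref{lem:cycle},
\[
e_{v_1v_2}+e_{v_3v_5}+e_{v_4v_6}\notin\CC_2 .
\]
By Corollary~\ref{cor:spaces}(2), none of the paths $v_1v_2v_3v_5$,
$v_2v_1v_4v_6$, $v_5v_3v_4v_6$ is open. So $v_1v_5$, $v_2v_6$ and $v_5v_6$ are
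edges. Thus all nine entries in rows $v_1,v_3,v_6$ and columns $v_2,v_4,v_5$ are
known. Their determinant vanishes on $\CC_2$, contrary to
Theorem~\ref{thm:main}(2).
\end{proof}

The proof of Lemma~\ref{lem:onto2} shows that \eqref{eq:cycles} and
\eqref{eq:test} are equivalent. As $G[D]$ has maximum degree at most two, $Z$ is
easy to find, and closedness at rank two can be tested in linear time.

\subsection{Sparse Graphs}

The \emph{degeneracy} $k$ of $G$ is the largest minimum degree of a subgraph.
Equivalently, it is the least $k$ for which $V$ can be ordered so that each vertex
has at most $k$ earlier neighbours. A proper colouring is \emph{acyclic} if any two
colour classes induce a forest, and $\chi_a(G)$ is the least number of colours in
such a colouring.

The lower bound below rests on Theorem~\ref{thm:main}. The upper bounds adapt
known ideas: the sequential choice of orthogonal vectors in general position from
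\cite{LSS}, and the use of acyclic colourings in \cite[Cor.~4.6]{GS}. For
bipartite graphs, $\sigma\le2k$ also follows from
\cite[Prop.~2.9, Cor.~4.5]{BBS}.

\begin{theorem}\label{thm:sparse}
Let Assumption~\ref{as:G} hold, and let $G$ have degeneracy $k$. Then
\[
\frac{k+1}{2}\le\rho(G)\le\sigma(G)\le\min\{2k,\chi_a(G)\}.
\]
\end{theorem}
\begin{proof}
Let $r=\rho(G)\ge2$, and let $H$ be a subgraph with $m$ vertices and minimum degree
$k$. By Theorem~\ref{thm:main}(2), $\CC_r(H)$ has interior. A rotation makes the
first coordinate of the first vector zero, so $\CC_r(H)$ is a polynomial image of
$\R^{rm-1}$. Hence $km/2\le|E(H)|<rm$, and $k\le2r-1$.

Next, order $V$ as above. Choose $p_v\in\R^{2k}$ in this order, orthogonal to the
vectors at the earlier neighbours of $v$, and outside every span of at most $k-1$
earlier vectors. This is possible, because a subspace of dimension at least $k$ is
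not covered by finitely many subspaces of dimension less than $k$. Then $p$
realizes $0$, and any $k$ or fewer of its vectors are independent. A nonzero
stress would violate \eqref{eq:stress} at the last vertex that meets its support.
By Lemma~\ref{lem:stress}, $\sigma(G)\le2k$.

Finally, given an acyclic colouring, assign the $i$th standard basis vector to the
vertices of colour $i$. This realizes $0$. If $\lambda\neq0$, then for some two
colours the edges between them with $\lambda_{uv}\ne0$ form a nonempty forest.
Equation \eqref{eq:stress} fails at a leaf of this forest. So
$\sigma(G)\le\chi_a(G)$.
\end{proof}

For example, planar graphs have $\chi_a\le5$ by \cite{Bo}, so the shadow of a
loopless planar graph is closed for every $r\ge5$.

\begin{remark}
Neither of the constants $2$ and $\frac12$ can be improved. Take four independent
sets of size $k$ in a row, and join consecutive sets completely. The degeneracy is
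$k$. The blocks of data $I,0,I$ force the two middle sets to span orthogonal
subspaces of dimension $k$. Thus $\sigma=2k$, and $\rho=2k$ by
Theorem~\ref{thm:main}(3a).

In the other direction, take $s\ge2$ independent sets of size $s$. Join each pair
of sets by a path that alternates between them and covers both, so that no vertex
is an end of two paths. Then $k\ge2s-3$, and $\rho\le\chi_a\le s\le(k+3)/2$.
\end{remark}

\begin{remark}
The tripartite conjecture of \cite{DW} fails at every rank $r\geq 2$. The complete
tripartite graph $K_{r,r,r}$ has degeneracy $2r$, so its shadow $\CC_r$ is not
closed. Also, the cycle of length five is neither bipartite nor complete
tripartite, and its shadow $\CC_2$ is closed by Theorem~\ref{thm:two}.
\end{remark}

\subsection{Chordal Graphs}

For chordal graphs we can decide closedness at every rank. We use two standard
facts \cite{Go}: a chordal graph has a vertex whose neighbours form a clique, and
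its chromatic number equals its clique number.

\begin{cor}\label{cor:chordal}
Let $G$ satisfy Assumption~\ref{as:G} and be chordal, with clique number $\omega$.
Then $\rho(G)=\omega-1$ if every clique of size $\omega$ contains a vertex of degree
$\omega-1$. Otherwise $\rho(G)=\omega$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main}(3b) gives $\rho=\sigma$. Every proper colouring is acyclic,
because a bipartite chordal graph is a forest. So $\sigma\le\omega$. Suppose that
every vertex of a clique $K$ has a neighbour outside $K$. Putting $0$ on the edges
of $K$ and $1$ elsewhere shows that $\sigma\ge|K|$. This gives $\sigma\ge\omega-1$
always, and $\sigma=\omega$ in the second case.

In the first case, form $Z$ by choosing one vertex of degree $\omega-1$ from each
clique of size $\omega$. Such a vertex and its neighbours make up that clique, so
$Z$ is independent. Colour $G-Z$ with $\omega-1$ colours, assign basis vectors as
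in Theorem~\ref{thm:sparse}, and put $p_z=0$ on $Z$. The neighbours of each
$z\in Z$ have independent vectors. So a stress vanishes on $E_Z$, and then
everywhere by acyclicity. Apply Lemma~\ref{lem:stress}.
\end{proof}

\subsection{Hardness for $r\ge3$}

Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:two} has no analogue at higher
ranks that can be tested in polynomial time. The reduction is from
$3$-colourability, which is NP-complete \cite{GJS}. It uses the triangular prism,
as in Peeters' reduction for orthogonal representations \cite{Pe}. Here a
colouring must in addition yield completions of \emph{all} partial matrices.

\begin{theorem}\label{thm:hard}
For each fixed $r\ge3$, it is NP-hard to decide whether $\CC_r(G)$ is closed for a
given connected loopless graph $G$.
\end{theorem}
\begin{proof}
Given a graph $H$, with its edges oriented arbitrarily, we build $G_3$. Start with
a triangle $\{\alpha_i\}_{i\in\mathbb Z_3}$. For each vertex $h$ of $H$, add
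triangles $\{\beta^h_i\}$ and $\{\gamma^h_i\}$, and the matchings
$\{\alpha_i\beta^h_i\}$ and $\{\beta^h_i\gamma^h_i\}$. Attach a leaf to every
vertex so far. For each edge $gh$ of $H$, add a vertex $m_{gh}$ adjacent to
$\gamma^g_0$ and $\gamma^h_0$. We claim that $\sigma(G_3)\le3$ if, and only if,
$H$ is $3$-colourable.

Let $c$ be a proper colouring of $H$ by $\mathbb Z_3$. Write $c(h)=s_h+s'_h$ with
$s_h,s'_h\in\{1,-1\}$. Give $\alpha_i,\beta^h_i,\gamma^h_i$ the colours
$i,\ i+s_h,\ i+c(h)$, and extend properly to the leaves and the vertices $m_{gh}$.
The two neighbours of $m_{gh}$ have different colours, so a two-coloured cycle
could use only vertices of the triangles. For any two colours, each triangle and
each matching contains exactly one edge with these colours. Since the matchings
link the triangles in the pattern of a tree, these edges form a tree. So the
colouring is acyclic, and $\sigma(G_3)\le3$.

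Conversely, suppose that $\sigma(G_3)\le3$. Realize in $\R^3$ the partial matrix
that is $1$ on the edges at leaves and on the edges $m_{gh}\gamma^g_0$, and $0$
elsewhere. Each triangle receives an orthogonal basis. After normalization, the
bases of two matched triangles are related by an orthogonal matrix $Q$ with zero
diagonal. Orthogonality of rows $i$ and $j$ gives $Q_{il}Q_{jl}=0$, where $l$ is
the third index. So $Q$ is a signed permutation matrix. Hence the vector at
$\gamma^h_0$ is parallel to the vector at $\alpha_{c(h)}$ for some $c(h)$. The
vector at $m_{gh}$ is orthogonal to that at $\gamma^h_0$ but not to that at
$\gamma^g_0$. So $c(g)\ne c(h)$, and the claim is proved.

Obtain $G_{j+1}$ from $G_j$ by adding a vertex $u$ adjacent to all others. The
choice \eqref{eq:pivot} shows that $\sigma(G_{j+1})\le\sigma(G_j)+1$. For the
reverse inequality, extend a partial matrix $a$ on $G_j$ by zeros, fix $w\ne u$,
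and realize $a+e_{uw}$. Projecting $p_w$ onto the hyperplane $p_u^\perp$ gives a
realization of $a$ on $G_j$ inside that hyperplane. Thus
$\sigma(G_r)=\sigma(G_3)+r-3$.

Every $G_r$ contains a triangle and satisfies condition (b) of
Theorem~\ref{thm:main}(3). So $\CC_r(G_r)$ is closed exactly when
$\sigma(G_r)\le r$, that is, exactly when $H$ is $3$-colourable.
\end{proof}

\section{Conclusion}\label{sect:concl}

For a connected loopless graph that is not complete bipartite, closedness of the
shadow and completability of all partial matrices begin within one rank of each
other.

\subsection{Summary of Closure Conditions}

For every graph, the ranks $r\ge1$ with closed shadow form an upward closed set.
Under Assumption~\ref{as:G} this set is $\{r:r\ge\rho(G)\}$, and:
\begin{enumerate}
\item $\rho(G)$ equals $\sigma(G)$ or $\sigma(G)-1$, and $\CC_{\rho(G)}$ has
interior;
\item $\CC_r$ is closed if, and only if, $\CC_r=\R^E$, in each of these cases:
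\begin{enumerate}
\item $r\le2$;
\item the minimum degree is at most $r$;
\item $N(w)\subseteq N(u)\cup\{u\}$ for some edge $uw$;
\item some vertex is on no cycle of length four;
\end{enumerate}
\item $\CC_2$ is closed if, and only if, the cycle condition \eqref{eq:cycles}
holds;
\item $(k+1)/2\le\rho(G)\le2k$, where $k$ is the degeneracy;
\item for chordal graphs, $\rho(G)$ is given by Corollary~\ref{cor:chordal};
\item deciding whether $\rho(G)\le r$ takes linear time for $r\le2$, and is NP-hard
for each fixed $r\ge3$.
\end{enumerate}

\subsection{Open Questions}

We have not proved that $\rho(G)=\sigma(G)$ for every graph that satisfies
Assumption~\ref{as:G}. A counterexample would have a closed, full dimensional
shadow that misses a nonempty open set. Corollary~\ref{cor:complex} excludes the
analogous behaviour for complex rectangular matrices. Over the reals, however, a
full dimensional shadow need not be dense \cite[Example 3.1]{BBS}, so a further
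argument is needed. We also do not know whether the problem in
Theorem~\ref{thm:hard} belongs to NP.

\end{document}
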